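# Bias-Reduced Policy Gradient via Cross-Policy Critic Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient with a critic of uniform accuracy $\xi$ approaches stationarity only up to a bias floor. For action-level behavior policy optimization (AL-BPO), Huang, Bai and Zhou [2026] bound the average squared gradient norm after $N$ rollouts by $O(N^{-1/2})+G^2\xi^2/(1-\gamma)^2$. No choice of behavior policy changes the second term. We improve both terms, in the same observation model, for policies with a Lipschitz score. The method compares the improvement that the current critic predicts for nearby policies with the values reported by those policies' own critics. A high-order difference of the mismatch cancels most of the bias, even when the critic errors are adversarial. The resulting bound is $O(N^{-2/3})+\widetilde O(\xi^2/(1-\gamma))$, with no tracking error, and it is dimension-free for log-linear policies. We also determine the minimax floor up to logarithms. The new floor is optimal, and some regularity of the score is necessary to reach it.

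## 1 Introduction

An actor that relies on an inexact critic suffers from variance and from bias. More samples remove the variance, so the bias determines the final accuracy. Let $H=(1-\gamma)^{-1}$ and let $G$ bound the score. A critic error of size $\xi$ can align with the score at every time step, which shifts the policy gradient by as much as
$$B:=HG\xi .$$

Huang et al. [2026] optimize the distribution of the queried action to reduce variance. Their Theorem 5, which extends their exact-critic Theorem 3, has a statistical term of order $N^{-1/2}$, a behavior-tracking term, and the floor $B^2$. Recursive methods improve the statistical term to $N^{-2/3}$ when the score is Lipschitz and rewards are observed [Shen et al., 2019, Paczolay et al., 2026]. To our knowledge, no earlier method that sees rewards only through the critic has a floor of order $\xi^2$ with a better dependence on the horizon than $H^2$.

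Our starting point is that the critic of any policy gives that policy's return to accuracy $\xi$, with no factor $H$. The current critic also predicts the returns of nearby policies, through the performance difference lemma. The error of this prediction can therefore be measured to accuracy $\xi$, and its slope is exactly the gradient bias. We prove that, over parameter distances of order $H^{-1/2}$, the prediction error behaves like a polynomial of degree $O(\log H)$. Its slope can then be recovered to accuracy $\widetilde O(\xi\sqrt H)$ and subtracted.

**Contributions** Let $M_1$ and $M_d$, both at least $G^2$, bound the operator norm and the nuclear norm of $\nabla^2\log\pi_\theta$. Let $L$ be the smoothness constant of the objective.

**(1) A calibrated estimator.** Three critic calls give a gradient estimator whose bias, on a chosen subspace, grows as $\sqrt H$ up to logarithms (Lemma 1 and Proposition 2).

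**(2) A lower floor and a faster rate.** Algorithm 1 converges at rate $N^{-2/3}$ to the floor $\widetilde O(M_d\xi^2H)$ (Theorem 3 and Corollary 4). For log-linear policies this floor is $\widetilde O((1-\gamma)B^2)$ in every dimension. In terms of $M_1$ alone, the algorithm attains the dimension-free floor $\widetilde O(M_1\xi^2H^{3/2})$.

**(3) The minimax floor.** With unlimited queries, the best possible floor is $\min\{B^2,\,M_1\xi^2H,\,L\xi\}$, up to a factor $O(\log^3(2H))$ (Theorem 5). The case $M_1=\infty$ is the setting of Huang et al.

Section 2 fixes the model and Section 3 constructs the estimator. Sections 4 and 5 state the convergence and optimality results, and Section 6 discusses limitations. Related work is in Appendix A and all proofs are in Appendix B.

## 2 Model Setup

Consider an MDP with general state and action spaces, rewards $|r|\le r_{\max}$, discount $\gamma\in(0,1)$ and initial law $\rho$. For $\theta\in\mathbb R^d$, the policy $\pi_\theta$ has return $J(\theta)$, action-value function $Q^\theta$, normalized discounted state distribution $d^\theta$ and score $z_\theta=\nabla_\theta\log\pi_\theta$. Put
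$$V_{\max}=Hr_{\max},\qquad \ell=\lceil\log_2(2H)\rceil\ge2 .$$
Let $\Delta>0$ be an upper bound on $\sup J-J(\theta_1)$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Observation model** We use the oracles of Huang et al. [2026].

- **(O1)** Restart from $s_0\sim\rho$.
- **(O2)** Advance the simulator under any $\pi_\theta$.
- **(O3′)** For any $\theta$, visited state $s$ and action $a$, evaluate $\hat Q_\theta(s,a)$, where $|\hat Q_\theta-Q^\theta|\le\xi$.
- **(O4)** At a visited state, draw an action from a behavior policy.

The critic is a fixed measurable function of $(\theta,s,a)$ and need not be continuous in $\theta$. Clipping it to $[-V_{\max},V_{\max}]$ preserves (O3′), so we assume this has been done. As in that paper, the critic is the only source of reward information.

A *rollout* follows $\pi_\theta$ up to an independent time $\tau$ with $\mathbb P(\tau=k)=(1-\gamma)\gamma^k$. Thus $s_\tau\sim d^\theta$.

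**Assumptions** We retain **(A2)** $\|z_\theta\|\le G$ and **(A3)** $J$ is $L$-smooth. The coverage condition (A1) is automatic, because our behavior policies belong to the policy class and (A2) bounds their likelihood ratios. We add the usual condition from which (A3) is derived.

**(A4) Lipschitz score:** $\log\pi_\theta(a\mid s)$ is $C^2$ in $\theta$, with uniformly bounded Hessian.

Let $M_m$ be the larger of $G^2$ and the supremum, over $(\theta,s,a)$, of the sum of the $m$ largest singular values of this Hessian. Then $M_m\le\min\{mM_1,M_d\}$. For log-linear policies the Hessian is $-\mathbb E_{a\sim\pi_\theta}[z_\theta z_\theta^\top]$, so $M_m=G^2$ for every $m$.

## 3 Bias Reduction via Cross-Policy Calibration

**Predicted and reported returns** Fix an anchor $\theta$ and write $w_v=\pi_{\theta+v}/\pi_\theta$. For a bounded function $q$, define
$$S_q(v)=H\,\mathbb E_{s\sim d^{\theta+v},\,a\sim\pi_\theta}\big[(w_v(s,a)-1)\,q(s,a)\big].$$
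The performance difference lemma [Kakade and Langford, 2002] states that $S_{Q^\theta}(v)=J(\theta+v)-J(\theta)$. Let $e=\hat Q_\theta-Q^\theta$. The bias of the AL-BPO estimator, for every admissible behavior policy, is
$$b=\nabla S_e(0)=H\,\mathbb E_{s\sim d^\theta,\,a\sim\pi_\theta}[z_\theta\,e].$$

The reported return $\hat J(\theta')=\mathbb E_{s\sim\rho,\,a\sim\pi_{\theta'}}\hat Q_{\theta'}(s,a)$ is within $\xi$ of $J(\theta')$. Hence
$$\big|\hat J(\theta+v)-S_{\hat Q_\theta}(v)-\big(J(\theta)-S_e(v)\big)\big|\le\xi. \tag{1}$$
The first two terms can be sampled. So we can observe $S_e$ to accuracy $\xi$, up to an additive constant.

**Difference formula** For $j=1,\dots,2\ell$, set
$$\vartheta_j=\frac{(2j-1)\pi}{2\ell},\qquad x_j=\sin\vartheta_j,\qquad c_j=\frac{(-1)^{j+1}}{4\ell\sin^2(\vartheta_j/2)},\qquad \mathsf Df=\sum_jc_jf(x_j).$$
The interpolation formula of Riesz [1914] states that $t'(0)=\sum_jc_jt(\vartheta_j)$ for every trigonometric polynomial $t$ of degree at most $\ell$. It follows that
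$$\mathsf Dp=p'(0)\ \text{ for polynomials of degree at most }\ell,\qquad \sum_j|c_j|=\ell,\qquad\sum_j|c_j|x_j^2=1. \tag{2}$$
The first two identities come from $t(\vartheta)=p(\sin\vartheta)$ and $t(\vartheta)=\sin\ell\vartheta$. The third comes from $|c_j|x_j^2=(1+\cos\vartheta_j)/(2\ell)$.

**Probe directions** Fix an integer $1\le m\le\lceil H\rceil$ and write $M=M_m$. Let $U\subset\mathbb R^d$ be a subspace of dimension at most $m$, with orthogonal projector $\Pi$. For a sufficiently small absolute constant $c_0$, set
$$h=\frac{c_0}{\sqrt{MH\ell}},\qquad \zeta\sim\mathcal N(0,\Pi),\qquad u=\zeta\,\mathbf 1\{\|\zeta\|\le4\sqrt{H\ell}\}.$$
By rotation invariance, $\mathbb E[uu^\top]=\kappa\Pi$ for a known $\kappa\le1$, with $\kappa=1$ if $U=\{0\}$. By Markov's inequality the truncation has probability at most $1/16$. Cauchy–Schwarz then gives $1-\kappa\le\sqrt3/4$, so $\kappa\ge1/2$.

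**Lemma 1 (Recovering the bias from values).** *Under (A2) and (A4), every function $e$ with $|e|\le\xi$ satisfies*
$$\Big(\mathbb E\Big|h\langle u,\nabla S_e(0)\rangle-\sum_jc_jS_e(x_jhu)\Big|^2\Big)^{1/2}\le C\ell\xi .$$

The lemma uses a formula of order $\ell$, although the policy is only assumed to have two derivatives.

**Policy gradient estimator** Draw $u$, and independently draw an index $j$ with probability $|c_j|/\ell$. Put $v=x_jhu$. Given these, draw three independent pairs:

- $s\sim d^\theta$ and $a\sim\pi_\theta(\cdot\mid s)$;
- $s'\sim\rho$ and $a'\sim\pi_{\theta+v}(\cdot\mid s')$;
- $s''\sim d^{\theta+v}$ and $a''\sim\pi_\theta(\cdot\mid s'')$.

The calibrated estimator is
$$\hat g=Hz_\theta(s,a)\hat Q_\theta(s,a)+\frac{\ell\,\mathrm{sgn}(c_j)}{\kappa h}\,u\Big[\hat Q_{\theta+v}(s',a')-H\big(w_v(s'',a'')-1\big)\hat Q_\theta(s'',a'')\Big]. \tag{3}$$

**Proposition 2.** *Assume (O3′), (A2) and (A4), and let $\Sigma=m\ell\sqrt M\,HV_{\max}$. For every fixed $U$,*
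$$\big\|\mathbb E\hat g-\nabla J(\theta)-(I-\Pi)b\big\|\le C\xi\sqrt{MH\ell^3},\qquad \mathbb E\|\hat g\|^2\le C\Sigma^2 .$$
*If $U$ is spanned by the scores of $m$ independent pairs with $s\sim d^\theta$ and $a\sim\pi_\theta(\cdot\mid s)$, then $\mathbb E\|(I-\Pi)b\|^2\le B^2/m$.*

In particular, (3) is unbiased when the critic is exact. The last statement shows that it suffices to calibrate about $H$ directions, however large $d$ is.

## 4 Convergence with Approximate Oracles

Differences between the critics of two close parameters need not be small. We therefore keep the anchor's critic fixed throughout a *stage* of the algorithm. For a rollout of the anchor policy, let
$$\phi_v=H\,\nabla_v\Big[\big(w_v(s_\tau,a_\tau)-1\big)\prod_{t<\tau}w_v(s_t,a_t)\Big],\qquad R=\frac1{4H\sqrt M}.$$
For $\|v\|\le R$, a change of measure gives $\nabla S_q(v)=\mathbb E[\phi_v\,q(s_\tau,a_\tau)]$.

**Algorithm 1** Policy gradient with cross-policy calibration

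**Require:** $\theta_1$, step size $\eta$, iterations $T$, batch size $n$, stage limit $D$, subspace size $m$.

For $i=1,\dots,T$:

1. **Calibration.** Start a new stage if $i=1$, if the current stage already has $D$ iterates, or if the path of iterates from its anchor to $\theta_i$ is longer than $R$. In that case, take $\theta=\theta_i$ as the anchor and draw $U$ as in Proposition 2. Let $g_i$ be the mean of $n$ copies of (3), independent given $U$.
2. **Recursive estimate.** If no stage was started, draw $1+\lfloor n\|\theta_i-\theta_{i-1}\|/R\rfloor$ rollouts of the anchor policy. Let $g_i$ be $g_{i-1}$ plus the sample mean of $(\phi_{\theta_i-\theta}-\phi_{\theta_{i-1}-\theta})\hat Q_\theta(s_\tau,a_\tau)$.
3. **Update.** Set $\theta_{i+1}=\theta_i+\eta g_i$.

Counting a bare restart as a rollout, the algorithm makes at most one critic call per rollout.

**Theorem 3 (Convergence with a calibrated critic).** *Assume (O1), (O2), (O3′), (O4) and (A2)–(A4). Define*
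$$\mathfrak B_m^2=\frac{B^2}m+M_m\,\xi^2H\ell^3 .$$
*For any $\epsilon>0$ with $\epsilon\ge\mathfrak B_m$, run Algorithm 1 with*
$$\eta=\frac1{2L},\qquad T=\Big\lceil\frac{L\Delta}{\epsilon^2}\Big\rceil,\qquad n=\Big\lceil\frac{\Sigma^2}{\epsilon^2}\Big\rceil,\qquad D=\min\Big\{T,\Big\lceil\frac R{\eta\epsilon}\Big\rceil\Big\}.$$
*Then $\frac1T\sum_{i=1}^T\mathbb E\|\nabla J(\theta_i)\|^2\le C\epsilon^2$, and the expected number of rollouts is at most*
$$C\Big[\frac{L\Delta}{\epsilon^2}+\Big(m+\frac{\Sigma^2}{\epsilon^2}\Big)\Big(1+\frac{\Delta}{R\epsilon}\Big)\Big]. \tag{4}$$

Solving (4) for $\epsilon$ shows that an expected budget of $N\ge Cm$ rollouts gives
$$\frac1T\sum_{i=1}^T\mathbb E\|\nabla J(\theta_i)\|^2\le C\Big(\frac{\Delta\Sigma^2}{RN}\Big)^{2/3}+O(N^{-1})+C\,\mathfrak B_m^2 . \tag{5}$$
The conditions (B1)–(B4), which Huang et al. use to control behavior tracking, are not needed.

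**Corollary 4 (Improvement over the uncalibrated floor).**

*(i) For $m=\lceil H\rceil$, we have $\mathfrak B_m^2\le2M_d\,\xi^2H\ell^3$. For log-linear policies, $\mathfrak B_m^2\le2(1-\gamma)\ell^3B^2$.*

*(ii) For $m=\lceil\sqrt H\rceil$, we have $\mathfrak B_m^2\le3M_1\xi^2H^{3/2}\ell^3$.*

**When does calibration help most?** The gain grows with the horizon. For any fixed policy class satisfying (A2) and (A4), the ratio of the new floor to $B^2$ is $O(\ell^3/H)$ as $\gamma\to1$.

## 5 The Minimax Bias Floor

Fix $\gamma,G,L$, an accuracy $0<\xi\le r_{\max}$, and $\bar M\in[G^2,\infty]$. Let $\mathcal C$ be the class of instances satisfying (O3′), (A2), (A3) and $M_1\le\bar M$. When $\bar M=\infty$, (A4) is not imposed.

**Theorem 5 (Minimax floor).**

*(i) For every $d$ and $\delta>0$, some algorithm with finitely many queries returns $\hat\theta$ such that, on every instance in $\mathcal C$ of dimension $d$,*
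$$\mathbb E\|\nabla J(\hat\theta)\|^2\le\delta+C\min\{B^2,\ \bar M\xi^2H\ell^3,\ L\xi\}.$$

*(ii) For every algorithm, with any number of queries, some instance in $\mathcal C$ with one state, four actions and $d=1$ has*
$$\mathbb E\|\nabla J(\hat\theta)\|^2\ge\tfrac1{256}\min\{B^2,\ \bar M\xi^2H,\ L\xi\}.$$

*(iii) There is a single real-analytic policy class, with $d=1$, $G=2$ and $M_1=4$, that has the following property. For every $\gamma\ge1/2$ and every algorithm, some MDP and $\xi$-accurate critic give $\mathbb E\|\nabla J(\hat\theta)\|^2\ge c\,\xi^2H$.*

Since $M_d=M_1$ when $d=1$, the floor in Corollary 4(i) is optimal up to $O(\ell^3)$ whenever it is the smallest of the three terms. Part (iii) shows that additional smoothness does not lower the exponent of $H$. Part (ii) with $\bar M=\infty$ shows that (A4) cannot simply be dropped: under (A2) and (A3) alone, the floor $B^2$ is optimal up to a constant once $\xi\le L/(HG)^2$.

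## 6 Limitations and open questions

The floors concern the model in which rewards are seen only through the critic. If exact rewards are observed, Monte Carlo gradients have no floor. Calibration also needs (O3′) at the probe parameters, and not only at the iterates.

The statistical term in (5) has a large polynomial factor in $H$, which we have not optimized, and we report no experiments. The algorithm in Theorem 5(i) uses a number of queries exponential in $d$. We do not determine the best floor attainable at polynomial cost when only $M_1$ is bounded. It lies between $\xi^2H$ and $\xi^2H^{3/2}$, up to logarithms, for constant $G$ and $M_1$. The logarithmic gap and the extension to mean-square critic error also remain open.

## A Related Work

**Inexact critics** The closest result is Theorem 5 of Huang et al. [2026], whose observation model and ascent inequality we use. Other actor-critic analyses also substitute the current critic into the gradient formula and carry its error into the final bound [Xu et al., 2020, Kumar et al., 2023]. We estimate and remove that error's effect on the gradient.

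**Variance-reduced policy gradient** Our recursion follows SARAH [Nguyen et al., 2017] and SPIDER [Fang et al., 2018]. Batch sizes that depend on the step length appear in Arjevani et al. [2020], and Zhang et al. [2021] limit parameter movement to control importance weights. The exponent $2/3$ is known when rewards are observed [Shen et al., 2019, Paczolay et al., 2026]. What is new in Theorem 3 is that it is attained together with the lower floor. Montenegro et al. [2026] obtain a dimension-dependent $\widetilde O(1/N)$ rate, using observed rewards and uniformly bounded importance-weight variance.

**Correcting gradients with function values** Abbeel et al. [2006] check a model's gradient by real trials. Maheswaranathan et al. [2019] use biased gradients to guide finite differences toward a subspace. High-order randomized differences go back to Polyak and Tsybakov [1990], where they require a highly smooth objective. The error $\sqrt{L\xi}$ of a noisy difference quotient, used in Theorem 5(i), is classical; see Berahas et al. [2022]. Our choice of subspace uses Maurey's sampling argument. The new ingredient is Lemma 1.

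## B Proofs

We use two Gaussian inequalities, both found in Pisier [1986]. Let $\zeta,\zeta'$ be independent standard Gaussian vectors.

**(G1)** If $f$ is $\Lambda$-Lipschitz, then $f(\zeta)-\mathbb Ef(\zeta)$ has sub-Gaussian norm at most $C\Lambda$.

**(G2)** If $F$ is a $C^1$ map between Euclidean spaces, then $\|F(\zeta)-\mathbb EF(\zeta)\|_{L^8}\le\frac\pi2\|DF(\zeta)\zeta'\|_{L^8}$. The right side is at most $C$ times the $L^8$ norm of the Frobenius norm of $DF(\zeta)$.

### B.1 Proof of Lemma 1

Let $(s_t,a_t)_{t\ge0}$ be a trajectory of $\pi_\theta$, independent of $u$. Write $\mathbb E_{\rm tr}$ for expectation over the trajectory, and $\|\cdot\|_p$ for the $L^p$ norm over all randomness. For $x\in[-1,1]$, define the functions of $(s,a)$
$$y=h\langle u,z_\theta\rangle,\qquad \nu(x)=w_{xhu}-1-xy .$$
A subscript $t$ means evaluation at $(s_t,a_t)$. For fixed $u$ and $s$, both functions have mean zero under $\pi_\theta(\cdot\mid s)$. Put
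$$f_k(x)=\big(xy_k+\nu_k(x)\big)\prod_{t<k}\big(1+xy_t+\nu_t(x)\big).$$
Changing measure gives
$$S_e(xhu)=\sum_{k\ge0}\gamma^k\,\mathbb E_{\rm tr}[f_k(x)e_k],\qquad h\langle u,\nabla S_e(0)\rangle=\sum_{k\ge0}\gamma^k\,\mathbb E_{\rm tr}[y_ke_k].$$
The quantity in the lemma is therefore at most
$$\xi\sum_{k\ge0}\gamma^k\mathcal R_k,\qquad\text{where }\ \mathcal R_k=\big\|\mathbb E_{\rm tr}|y_k-\mathsf Df_k|\big\|_2 . \tag{6}$$
Steps 1–4 show that $\mathcal R_k\le C/H$ for $k\le H\ell$.

**Step 1 (one-step bounds).** Fix $(s,a)$ and $x$, and consider $\psi(\zeta)=\log w_{xh\zeta}(s,a)$ as a function on $U$. It vanishes at $0$ and is $|x|hG$-Lipschitz. Its Hessian has nuclear norm at most $\mu:=x^2Mh^2$, because compression to $U$ does not increase singular values and leaves at most $m$ of them nonzero. So $\mu$ bounds both the Frobenius norm of the Hessian and the absolute value of its trace.

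For $t>0$ and a unit vector $p\in U$, Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\psi(t\zeta)=t\,\mathbb E\operatorname{tr}\nabla^2\psi(t\zeta),\qquad \frac d{dt}\mathbb E\langle p,\nabla\psi(t\zeta)\rangle=\mathbb E\big[\langle p,\zeta\rangle\operatorname{tr}\nabla^2\psi(t\zeta)\big].$$
In the second identity, both sides equal $t^{-1}\mathbb E[p^\top(\zeta\zeta^\top-\Pi)\nabla\psi(t\zeta)]$. Integrating over $t\in[0,1]$ yields
$$|\mathbb E\psi(\zeta)|\le\mu/2,\qquad\|\mathbb E\nabla\psi(\zeta)-\nabla\psi(0)\|\le\mu .$$

Applying (G2) to $\nabla\psi$ now gives $\|\nabla\psi(\zeta)-\nabla\psi(0)\|_8\le C\mu$. Applying it next to $\psi(\zeta)-\langle\nabla\psi(0),\zeta\rangle$ bounds the $L^8$ norm of that variable by $C\mu$. By (G1) and the bound on the mean, $\psi(\zeta)$ has sub-Gaussian norm at most $C\sqrt\mu$.

On the event $u=\zeta$, we have $|\psi|\le4c_0$ and
$$\nu(x)=\big(\exp(\psi)-1-\psi\big)+\big(\psi-\langle\nabla\psi(0),\zeta\rangle\big),\qquad |\exp(\psi)-1-\psi|\le\psi^2 .$$
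On the same event, $|\nu(x)|\le2|\psi|+|y|$. Off this event, $y=\nu(x)=0$. Consequently, for each fixed $(s,a)$:

- $\|\nu(x)\|_8\le Cx^2Mh^2$;
- $y$ and $\nu(x)$ have sub-Gaussian norm at most $Ch\sqrt M=Cc_0/\sqrt{H\ell}$;
- $|y|\le4c_0$ and $|\nu(x)|\le12c_0$ surely.

**Step 2 (products).** Let $\delta=\alpha y+\lambda\nu(x)$, where $\alpha\in\mathbb C$, $|\alpha|\le2$ and $\lambda\in[0,1]$. For small $c_0$ we have $|\delta|\le1/2$. We claim that
$$\Big\|\prod_{t<k}(1+\delta_t)\Big\|_4\le2\qquad\text{for }k\le H\ell. \tag{7}$$

Let $q_t=\mathbb E_{a\sim\pi_\theta(\cdot\mid s_t)}|\delta(s_t,a)|^2$. There is an absolute constant $C_1$ with $|1+\delta|^8\le1+8\operatorname{Re}\delta+C_1|\delta|^2$. Since $\delta$ is centered, the product $\prod_{t<k}|1+\delta_t|^8\exp(-C_1q_t)$ has mean at most one. Cauchy–Schwarz and then Jensen's inequality give
$$\Big(\mathbb E\prod_{t<k}|1+\delta_t|^4\Big)^2\le\mathbb E\exp\Big(C_1\sum_{t<k}q_t\Big)\le\sup_{s,a}\mathbb E_u\exp\big(C_1k|\delta(s,a)|^2\big).$$
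The second inequality uses the independence of $u$ and the trajectory. By the sub-Gaussian bound of Step 1, the right side is at most $2$ when $c_0$ is small enough. This proves (7).

**Step 3 (the polynomial part).** Define
$$p_k(\alpha)=\alpha y_k\prod_{t<k}(1+\alpha y_t)=\sum_{i\ge1}\beta_i\alpha^i ,$$
so that $\beta_1=y_k$. Cauchy's formula on the circle $|\alpha|=2$, together with Minkowski's inequality and (7), gives $\|\beta_i\|_2\le C2^{-i}$. By (2), $\mathsf D$ is exact up to degree $\ell$, and $|\mathsf Dx^i|\le1$ for $i\ge2$. Hence
$$\|y_k-\mathsf Dp_k\|_2\le C\sum_{i>\ell}2^{-i}\le C/H. \tag{8}$$

**Step 4 (the nonlinear remainder).** Fix $x$, abbreviate $\nu=\nu(x)$, and set
$$P_\lambda=\prod_{t<k}(1+xy_t+\lambda\nu_t),\qquad Y_\lambda=\sum_{t<k}\frac{\nu_t}{1+xy_t+\lambda\nu_t}.$$
Since $\partial_\lambda P_\lambda=P_\lambda Y_\lambda$,
$$f_k(x)-p_k(x)=\nu_kP_1+x\int_0^1y_kP_\lambda Y_\lambda\,d\lambda .$$
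By Hölder's inequality, Step 1 and (7), $\|\nu_kP_1\|_2\le Cx^2Mh^2$.

For fixed $u$, $P_\lambda$ is the likelihood ratio of the trajectory law that uses the policy $\pi_\theta(1+xy+\lambda\nu)$ for the first $k$ actions. Under that law, the summands of $Y_\lambda$ are martingale differences. Their denominators are at least $1/2$, so
$$\mathbb E_{\rm tr}[P_\lambda Y_\lambda^2]\le4\sum_{t<k}\mathbb E_{\rm tr}[P_\lambda\nu_t^2].$$
Applying Cauchy–Schwarz over the trajectory, and then Hölder's inequality over all variables, gives
$$\begin{aligned}\mathbb E_u\big(\mathbb E_{\rm tr}|y_kP_\lambda Y_\lambda|\big)^2&\le4\sum_{t<k}\mathbb E_u\Big[\mathbb E_{\rm tr}[P_\lambda y_k^2]\;\mathbb E_{\rm tr}[P_\lambda\nu_t^2]\Big]\\&\le4\|P_\lambda\|_4^2\,\|y_k\|_8^2\sum_{t<k}\|\nu_t\|_8^2\ \le\ C\,kMh^2\,(x^2Mh^2)^2 .\end{aligned}$$
For $k\le H\ell$ we have $kMh^2\le1$. Therefore
$$\big\|\mathbb E_{\rm tr}|f_k(x)-p_k(x)|\big\|_2\le Cx^2Mh^2\le Cx^2/H .$$
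Sum this at $x=x_j$ with weights $|c_j|$. By (2) and (8), $\mathcal R_k\le C/H$ for $k\le H\ell$.

**Step 5 (summation).** For every $k$, we have $|y_k|\le1/2$ and $\mathbb E_{\rm tr}|f_k(x)|\le1/2$. Thus $\mathcal R_k\le\ell$. Also $\sum_{k>H\ell}\gamma^k\le H\exp(-\ell)\le1$. So (6) is at most $\xi(C+\ell)$. ∎

### B.2 Proof of Proposition 2

**Bias.** The first term of (3) has mean $\nabla J(\theta)+b$. By (1) and $\sum_jc_j=0$, the second has mean
$$\frac1{\kappa h}\,\mathbb E\Big[u\Big(X(u)-\sum_jc_jS_e(x_jhu)\Big)\Big]$$
for some function $X$ with $|X|\le\ell\xi$. Since $\Pi b=\kappa^{-1}\mathbb E[u\langle u,b\rangle]$,
$$\mathbb E\hat g-\nabla J(\theta)-(I-\Pi)b=\frac1{\kappa h}\,\mathbb E\Big[u\Big(X(u)+h\langle u,b\rangle-\sum_jc_jS_e(x_jhu)\Big)\Big].$$
Because $\mathbb E[uu^\top]\preceq I$, every scalar variable $Y$ satisfies $\|\mathbb E[uY]\|\le\|Y\|_2$. Lemma 1 therefore bounds the norm of the right side by $C\ell\xi/h\le C\xi\sqrt{MH\ell^3}$.

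**Second moment.** From $|w_v-1|\le2Gh\|u\|$ we get
$$\|\hat g\|\le V_{\max}\big(HG+2\ell\|u\|/h+4\ell HG\|u\|^2\big).$$
Now use $\mathbb E\|u\|^4\le3m^2$ and $1/h\le CH\sqrt M$. The latter holds because $\ell\le2H$.

**Subspace.** The average of $Hz_\theta e$ over the $m$ sampled pairs lies in $U$. It has mean $b$ and variance at most $B^2/m$. Its distance from $b$ is at least $\|(I-\Pi)b\|$. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

**Step 1 (smoothness of the recursive term).** We show that, for $\|v\|,\|v'\|\le R$,
$$\mathbb E\|\phi_v-\phi_{v'}\|^2\le CMH\,\|v-v'\|^2/R^2. \tag{9}$$
Let $W=\prod_{t<\tau}w_v(s_t,a_t)$ and $w=w_v(s_\tau,a_\tau)$. Let $Z,A$ be the gradient and Hessian of $\log W$ in $v$, and let $z,A'$ be those of $\log w$. Then
$$\nabla_v\phi_v=HW\big[(w-1)(ZZ^\top+A)+w(Zz^\top+zZ^\top+zz^\top+A')\big].$$
Since $GR\le1/(4H)$, we have $|w-1|\le1/H$ and $W\le\exp(\tau/(4H))$. Also $\|Z\|\le G\tau$ and $\|A\|\le M\tau$. Hence
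$$\|\nabla_v\phi_v\|\le CHW(1+\tau/H)(G\|Z\|+M).$$

Given $\tau$, weighting by $W$ changes the first $\tau$ actions to those of $\pi_{\theta+v}$. Under that law, $Z$ is a sum of martingale differences. So $\mathbb E[W\mid\tau]=1$ and $\mathbb E[W\|Z\|^2\mid\tau]\le G^2\tau$. Using $\mathbb P(\tau=k)\le\exp(-k/H)/H$, we obtain
$$\mathbb E\|\nabla_v\phi_v\|^2\le CH^2M^2\,\mathbb E\big[\exp(\tau/(4H))(1+\tau/H)^2(1+\tau)\big]\le CM^2H^3 .$$
Integrating along the segment from $v'$ to $v$ proves (9). The same exponential domination, on the ball of radius $2R$, justifies the formula $\nabla S_q(v)=\mathbb E[\phi_v\,q(s_\tau,a_\tau)]$.

**Step 2 (error within a stage).** Condition on the history at the start $i_0$ of a stage with anchor $\theta$. Since $\nabla S_{\hat Q_\theta}(v)=\nabla J(\theta+v)+\nabla S_e(v)$, each iterate of the stage satisfies
$$g_i-\nabla J(\theta_i)=\big[g_{i_0}-\nabla J(\theta)\big]+\big[\nabla S_e(\theta_i-\theta)-\nabla S_e(0)\big]+\mathcal N_i ,$$
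where $\mathcal N_i$ is the martingale of sampling errors in the recursive estimates. We bound the three terms in turn.

- By Proposition 2, the first has second moment at most $C(\mathfrak B_m^2+\Sigma^2/n)$.
- By (9) and $|e|\le\xi$, the second has norm at most $C\xi\sqrt{MH}$.
- By (9) and the batch size, a step of length $l$ adds conditional variance at most $CV_{\max}^2MHl/(nR)$ to the third. These lengths sum to at most $R$. Doob's inequality gives $\mathbb E\max_i\|\mathcal N_i\|^2\le C\Sigma^2/n$.

So the largest squared error in the stage has conditional mean at most $C\epsilon^2$.

**Step 3 (total error).** Let $K$ be the number of stages. Every stage but the last has either $D$ iterates or steps of total length greater than $R$. Thus
$$K\le1+\frac TD+\frac\eta R\sum_{i=1}^T\|g_i\|. \tag{10}$$
If $D=1$, then $DK\le T$. Otherwise $D\le\min\{T,2R/(\eta\epsilon)\}$. In both cases, $DK\le2T+2\sum_i\|g_i\|/\epsilon$.

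Whether a stage starts is decided before its samples are drawn, and each stage has at most $D$ iterates. Step 2 and Young's inequality therefore give
$$\mathbb E\sum_i\|g_i-\nabla J(\theta_i)\|^2\le C\epsilon^2D\,\mathbb EK\le CT\epsilon^2+\frac14\,\mathbb E\sum_i\|g_i\|^2. \tag{11}$$
These expectations are finite, because $K\le T$ and $\nabla J$ is bounded.

**Step 4 (ascent inequality).** By (A3) and $L\eta=1/2$,
$$J(\theta_{i+1})\ge J(\theta_i)+\frac\eta2\Big(\|\nabla J(\theta_i)\|^2+\frac12\|g_i\|^2-\|g_i-\nabla J(\theta_i)\|^2\Big). \tag{12}$$
Summing over $i$ and using (11),
$$\mathbb E\sum_i\Big(\|\nabla J(\theta_i)\|^2+\frac14\|g_i\|^2\Big)\le4L\Delta+CT\epsilon^2\le CT\epsilon^2 .$$
This proves the stationarity bound.

**Step 5 (cost).** The number of rollouts is at most
$$(m+3n)K+T+\frac{n\eta}R\sum_i\|g_i\| .$$
If $T=1$, the number is exactly $m+3n$. Otherwise $T\le2L\Delta/\epsilon^2$, so $\eta T\epsilon\le\Delta/\epsilon$. Step 4 and Cauchy–Schwarz then give $\eta\,\mathbb E\sum_i\|g_i\|\le C\Delta/\epsilon$. Also $T/D\le1+\Delta/(R\epsilon)$. By (10), $\mathbb EK\le C(1+\Delta/(R\epsilon))$, and (4) follows. ∎

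For Corollary 4, substitute the two values of $m$ into $\mathfrak B_m^2$. Then use $G^2\le M_1$, $M_m\le\min\{mM_1,M_d\}$ and $\lceil\sqrt H\rceil\le2\sqrt H$. ∎

### B.4 Proof of Theorem 5

**Part (i).** For any $\theta$ and unit vector $p$, there are three bounded estimators of $\langle p,\nabla J(\theta)\rangle$.

- The uncalibrated estimator has bias at most $B$.
- If $\bar M<\infty$, use $\langle p,\hat g\rangle$ with $m=1$, $U=\operatorname{span}(p)$ and $M=\bar M$. The proofs above use $M$ only as an upper bound on $M_m$. By Proposition 2, the bias is at most $C\xi\sqrt{\bar MH\ell^3}$.
- Sample $(\hat J(\theta+tp)-\hat J(\theta-tp))/(2t)$ with $t=\sqrt{2\xi/L}$. The bias is at most $\xi/t+Lt/2=\sqrt{2L\xi}$.

Let $\beta$ be the smallest of these three bounds, and use the corresponding estimator. For each $p$ in a finite $\frac12$-net of the unit sphere, form a sample mean $Y_p$. With enough samples, $X=\max_p|Y_p-\langle p,\nabla J(\theta)\rangle|$ satisfies $\mathbb EX^2\le\beta^2+\delta/32$.

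Choose $g$ to minimize $\max_p|Y_p-\langle p,g\rangle|$. Then
$$\|g-\nabla J(\theta)\|\le2\max_p|\langle p,g-\nabla J(\theta)\rangle|\le4X .$$
Run $T\ge8L\Delta/\delta$ ascent steps with these estimates and $\eta=1/(2L)$. By (12), a uniformly chosen iterate satisfies $\mathbb E\|\nabla J(\hat\theta)\|^2\le\delta+16\beta^2$.

**Part (ii).** Let $\omega=\min\{HG,\sqrt{H\bar M/2},\sqrt{L/\xi}\}$. Take one state, the actions $a\in\{1,\mathrm i,-1,-\mathrm i\}\subset\mathbb C$, and
$$\pi_\theta(a)=\frac14\Big(1+\frac1{2H}\operatorname{Re}\big(\bar a\exp(\mathrm i\omega\theta)\big)\Big).$$
Then $|\partial_\theta\log\pi_\theta|\le\omega/H\le G$ and $|\partial_\theta^2\log\pi_\theta|\le2\omega^2/H\le\bar M$. The mean action is $\exp(\mathrm i\omega\theta)/(4H)$.

The rewards $\frac\xi2\operatorname{Re}a$ and $\frac\xi2\operatorname{Im}a$ therefore have returns
$$J_1(\theta)=\frac\xi8\cos\omega\theta,\qquad J_2(\theta)=\frac\xi8\sin\omega\theta .$$
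Both returns are $L$-smooth. In both instances $|Q^\theta|\le\xi/2+\xi/8$ for every $\theta$, so $\hat Q\equiv0$ satisfies (O3′).

With this critic, the two instances produce identical observations, and $\hat\theta$ has the same law in both. For every $\theta$, $J_1'(\theta)^2+J_2'(\theta)^2=\xi^2\omega^2/64$. Hence one instance has $\mathbb EJ'(\hat\theta)^2\ge\xi^2\omega^2/128$, which gives the claim.

**Part (iii).** Let $a\in\{\pm1\}^2$ have independent coordinates with means $\mu_1=\frac12\cos\theta$ and $\mu_2=\frac12\sin\theta$. The first two derivatives of $\log\pi_\theta$ are bounded by $2$ and $4$.

Let the state record the time and the sum $(X_1,X_2)$ of all earlier actions. Put $k=\lfloor H\rfloor$ and $\lambda=k^{-1/2}$. Consider four rewards that vanish except at time $k$, where they equal $\xi\cos(\lambda X_j)$ or $\xi\sin(\lambda X_j)$ for $j=1,2$. In each instance $|Q^\theta|\le\xi$, so the zero critic is valid for all four.

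The four returns are the real and imaginary parts of
$$F_j(\theta)=\xi\gamma^k\big(\cos\lambda+\mathrm i\mu_j(\theta)\sin\lambda\big)^k,\qquad j=1,2 .$$
For $\gamma\ge1/2$, we have $\gamma^k\ge1/4$, $\cos^{k-1}\lambda\ge1/2$ and $\sin\lambda\ge\lambda/2$. Thus $|F_j'|\ge\xi\sqrt k\,|\mu_j'|/16$.

Since $(\mu_1')^2+(\mu_2')^2=1/4$, the four squared gradients sum to at least $\xi^2k/1024$ at every $\theta$. The output has the same law in all four instances, and $k\ge H/2$. So one of them satisfies the stated bound. ∎
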